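\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\def\p{{\mathbb P}}
\def\e{{\mathbb E}}
\def\r{{\mathbb R}}
\def\d{{\textnormal d}}
\def\one{{\mathbf 1}}
\def\BF{{\mathcal{BF}}^{\,\flat}}
\def\CBF{{\mathcal{CBF}}^{\,\flat}}
\def\PP{{\mathcal P}}
\def\RR{{\mathcal R}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On free convolution and the addition of regenerative sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A probability measure $\mu$ on $[0,\infty)$ determines a regenerative set that contains each $t>0$ with probability $\int e^{-tx}\mu(\d x)$. We superpose the gaps that independent sets of this kind have in $(0,t)$ and spread out the overlaps. For every translation invariant, local and mass preserving rule of spreading, the probability that the result stays inside $(0,t)$ is the Laplace transform of the free convolution of the measures. We also show that, under axioms that include affine invariance but not conservation of mass, finite unions of intervals can be added in exactly four ways. One of them gives the classical convolution and the other three give the free convolution. The construction extends free convolution to all of Kingman's standard $p$-functions. In this class we prove the Bercovici--Pata theorem and show that the infinitely divisible elements correspond to arbitrary driftless subordinators. On the integers we obtain the free multiplicative convolution of measures on $[0,1]$.
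\end{abstract}

\section{Introduction}\label{section_Intro}

The purpose of this paper is to describe free convolution as an operation on independent random subsets of the line. Our point of departure is a result of Kuznetsov \cite{Kuznetsov}. Let $Y$ be a driftless subordinator whose Laplace exponent $f$ is a complete Bernstein function, so that $Y$ is of Bondesson class, and let $\mu$ be the free regular measure with Voiculescu transform $f(-z)$. Then
\begin{equation}\label{eqn_Kuznetsov}
\int_{[0,\infty)} e^{-tx}\mu(\d x)=\e\big[(1-Y_t/t)_+\big], \;\;\; t>0.
\end{equation}
Thus adding independent subordinators on the right performs a free convolution on the left. It is natural to ask why this happens, and whether infinite divisibility or the Bondesson class has anything to do with it.

By the ballot theorem \cite{Takacs}, the right-hand side of \eqref{eqn_Kuznetsov} is a parking probability. Regard a jump of $Y$ of size $x$ at time $s<t$ as an amount $x$ of mass that arrives at $s$ and fills the first available space to its right. Then \eqref{eqn_Kuznetsov} is the probability that the point $t$ stays vacant. The left-hand side is a probability as well, and this is true for {\it every} probability measure $\mu$ on $[0,\infty)$: it equals $\p(t\in\RR_\mu)$ for a regenerative set $\RR_\mu$. We denote by $B_\mu$ the union of the gaps of this set. For independent sets it is clear that $B_{\mu_1}\cup B_{\mu_2}$ is a copy of $B_{\mu_1*\mu_2}$. The union discards the overlaps. Our main result, Theorem \ref{theorem_main}, says that parking them instead produces the free convolution:
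\begin{equation}\label{eqn_intro}
\p\big(\,\text{the mass } \one_{B_{\mu_1}}+\one_{B_{\mu_2}} \text{ lying in } (0,t) \text{ parks inside } (0,t)\big)
=\int_{[0,\infty)} e^{-tx}(\mu_1\boxplus\mu_2)(\d x).
\end{equation}
This holds for all probability measures $\mu_1,\mu_2$ on $[0,\infty)$. The mass need not move to the right: any translation invariant local rule that conserves mass gives the same answer. The proof also explains the role of the Voiculescu transform. It is the exponential decay rate of the Laplace transform of the mass, and masses add.

We then show that these two convolutions are the only ones that can be obtained by adding sets. Finite unions of intervals have exactly four commutative, associative and affine invariant additions that extend the disjoint union, contain the union and preserve connectedness (Theorem \ref{theorem_four}). One is the union and the other three are parking rules. This is a geometric counterpart of Speicher's theorem \cite{Speicher} that the tensor and free products are the only universal products of unital algebras.

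Theorem \ref{theorem_main} applies to all regenerative sets of positive Lebesgue measure, and so it extends $\boxplus$ to Kingman's standard $p$-functions. For this larger class we prove the Bercovici--Pata theorem, and we find that the $\boxplus$-infinitely divisible elements are the functions $\e[(1-Y_t/t)_+]$ with $Y$ an {\it arbitrary} driftless subordinator, possibly killed (Theorem \ref{theorem_BP} and Corollary \ref{corollary_ID}). The Bercovici--Pata bijection compares parking the jumps of $Y$ with letting them overlap. Finally, on the integers, parking produces the free multiplicative convolution of measures on $[0,1]$ (Theorem \ref{theorem_lattice}).

The closest earlier work is in queueing theory. Parking to the right is what a buffer does when it is fed by on-off sources. For sources with locally finitely many active periods, equations for the busy period were obtained by Rubinovitch \cite{Rubinovitch}, Cohen \cite{Cohen} and Kaspi and Rubinovitch \cite{Kaspi}, see also \cite{Boxma}. These equations amount to formula \eqref{eqn_additive} below in that special case. As far as we know, their connection with free convolution has not been noticed. Formulas of the same type are known for random walks on free products of groups, symmetric or not \cite{Cartwright,Woess}. The addition of sets by spreading overlaps is due to Diaconis and Fulton \cite{Diaconis}. Its continuum version is the smash sum of Levine and Peres \cite{Levine}, which Cairns \cite{Cairns} characterized by axioms that include conservation of mass. For independent uniformly placed masses on a circle, Marckert and Varin \cite{Marckert} showed that the outcome does not depend on the dispersion rule.

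The rest of this section collects the facts that we need about regenerative sets, free convolutions and parking rules. The theorems are stated and proved in Section \ref{section_Results}, and Section \ref{section_Examples} contains four examples.

\subsection{Regenerative sets}\label{section_regenerative}

We write $|A|$ for the Lebesgue measure of a set and $\hat r(q)=\int_0^\infty e^{-qt}r(t)\d t$. Let $\BF$ be the class of Bernstein functions without drift,
\begin{equation}\label{def_BF}
h(z)=\int_{(0,\infty]}(1-e^{-zx})\Pi(\d x), \;\;\; z>0, \qquad \int_{(0,\infty]}\min(1,x)\Pi(\d x)<\infty.
\end{equation}
An atom of $\Pi$ at infinity corresponds to killing. A Bernstein function is in $\BF$ exactly when $h(z)/z\to0$ as $z\to\infty$. The complete Bernstein functions in $\BF$ form the class $\CBF$. Bernstein functions and complete Bernstein functions are both closed under finite pointwise limits on $(0,\infty)$, see \cite{Bernstein_book}.

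\begin{definition}
A function $p:(0,\infty)\to[0,1]$ is a {\it standard $p$-function} if $p(0+)=1$ and there are events $\{E_t\}_{t>0}$ such that
\begin{equation}\label{def_p}
\p(E_{t_1}\cap\dots\cap E_{t_k})=\prod_{j=1}^k p(t_j-t_{j-1}), \;\;\; 0=t_0<t_1<\dots<t_k.
\end{equation}
The class of these functions is denoted by $\PP$.
\end{definition}

The following description of $\PP$ is due to Kingman \cite[Chapter 3]{Kingman}.

\begin{theorem}\label{theorem_Kingman}
Every $p\in\PP$ is continuous and strictly positive, and the formula
$$
\hat p(q)=1/\psi(q), \qquad \psi(q)=q+h(q), \;\;\; q>0,
$$
defines a bijection between $p\in\PP$ and $h\in\BF$.
\end{theorem}

Let $\RR$ be the closed range of a subordinator with Laplace exponent $\psi$. We call $\RR$ the {\it regenerative set} of $p$, and the open set $B=(0,\infty)\setminus\RR$ its {\it gap set}. One has $\p(t\in\RR)=p(t)$. Moreover, given $t\in\RR$, the set $(\RR-t)\cap[0,\infty)$ is a copy of $\RR$ independent of $\RR\cap[0,t]$, see \cite[Chapters 1 and 2]{Bertoin}. We associate to $p$ the function
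$$
f_p(z)=z-\psi^{-1}(z), \;\;\; z>\psi(0+).
$$
It is real analytic, its values for large $z$ determine $p$, and
\begin{equation}\label{eqn_f_h}
0\le f_p(z)=h(z-f_p(z))\le h(z).
\end{equation}
In particular, $f_p(z)/z\to0$ as $z\to\infty$. The next lemma gives the probabilistic meaning of $f_p$.

\begin{lemma}\label{lemma_growth}
For $z>\psi(0+)$ there is a constant $C\in(0,\infty)$ such that
$$
\e\big[e^{-z|B\cap(0,t)|};\,t\in\RR\big]\sim Ce^{-tf_p(z)}, \;\;\; t\to\infty.
$$
\end{lemma}

\begin{proof}
We use Kac's moment method. For a bounded Borel set $V$,
\begin{equation}\label{eqn_Kac}
e^{z|V|}=\sum_{k\ge0}z^k\int_{t_1<\dots<t_k}\one_V(t_1)\cdots\one_V(t_k)\,\d t_1\cdots\d t_k.
\end{equation}
Taking $V=\RR\cap(0,t)$, we see that the expectation equals $e^{-zt}\sum_{k\ge0}z^kp^{*(k+1)}(t)$. Put $q=\psi^{-1}(z)>0$. Then $\varrho(t)=ze^{-qt}p(t)$ is a bounded continuous probability density with exponential decay, and the expectation equals $z^{-1}e^{-tf_p(z)}\sum_{k\ge1}\varrho^{*k}(t)$. By the renewal theorem the last sum has a finite positive limit.
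\end{proof}

We will also need to pass from Laplace transforms to pointwise values.

\begin{lemma}\label{lemma_pointwise}
Let $r_n:(0,\infty)\to[0,1]$ be measurable functions with $r_n(s+t)\ge r_n(s)r_n(t)$. If $p\in\PP$ and $\hat r_n(q)\to\hat p(q)$ for all large $q$, then $r_n(t)\to p(t)$ for every $t>0$.
\end{lemma}

\begin{proof}
By the continuity theorem for Laplace transforms, the integrals of $r_n$ over bounded intervals converge to those of $p$. Since $ab\ge a+b-1$ for $a,b\in[0,1]$, we have
\begin{equation}\label{eqn_sandwich}
r_n(t-s)-(1-r_n(s))\le r_n(t)\le r_n(t+s)+(1-r_n(s)), \;\;\; 0<s<t.
\end{equation}
Average over $s\in(0,\delta)$, let $n\to\infty$ and then let $\delta\to0$.
\end{proof}

\subsection{Free convolutions}\label{section_free}

Let $\mu$ be a probability measure on $[0,\infty)$ and let $F_\mu$ be the reciprocal of its Cauchy transform $\int(z-x)^{-1}\mu(\d x)$. We have $F_\mu(z)\sim z$ at infinity in every sector $|\arg(-z)|<\pi-\epsilon$. Hence the Voiculescu transform $\phi_\mu(z)=F_\mu^{-1}(z)-z$ is defined for large $z$ in such a sector, in particular on a negative half-line. The free additive convolution is characterized by $\phi_{\mu_1\boxplus\mu_2}=\phi_{\mu_1}+\phi_{\mu_2}$, see \cite{Bercovici_1993}.

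Put $p_\mu(t)=\int e^{-tx}\mu(\d x)$. Then $1/\hat p_\mu(q)=-F_\mu(-q)$ is a complete Bernstein function with unit drift \cite[Theorem 7.3]{Bernstein_book}. Therefore $p_\mu\in\PP$, the corresponding function $h$ is in $\CBF$, and
\begin{equation}\label{eqn_f_phi}
f_{p_\mu}(z)=\phi_\mu(-z) \;\;\; \text{for all large } z.
\end{equation}
By Bernstein's theorem, the functions $p_\mu$ are exactly the completely monotone elements of $\PP$. The total mass of $\Pi$ in \eqref{def_BF} equals the mean of $\mu$. So if the mean is finite, the gap set $B_\mu$ has finitely many components in each bounded interval.

For $c\ge1$ there is a probability measure $\mu^{(c)}$ on $[0,\infty)$ with Voiculescu transform $\phi_\mu(cz)$. It is the image of $\mu^{\boxplus c}$ under $x\mapsto x/c$, and it describes the compression by a free projection of trace $1/c$, see \cite{Belinschi,Nica}. The measure $\mu$ is {\it free regular} if it belongs to a $\boxplus$-convolution semigroup $\{\mu^{\boxplus s}\}_{s>0}$ on $[0,\infty)$. The relation $f(z)=\phi_\mu(-z)$ is a bijection between free regular measures and $f\in\CBF$, see \cite{Arizmendi} and \cite[Proposition 1]{Kuznetsov}.

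For a sequence $u=\{u_t\}_{t\ge1}$ in $[0,1]$ with $u_1>0$ we define, for small $w>0$,
$$
\Psi_u(s)=\sum_{t\ge1}u_ts^t, \qquad S_u(w)=\frac{1+w}{w}\,\Psi_u^{-1}(w).
$$
If $u$ is the moment sequence of a probability measure $\mu\ne\delta_0$ on $[0,1]$, then $S_u$ is the $S$-transform of $\mu$. The free multiplicative convolution $\boxtimes$ multiplies $S$-transforms \cite{Bercovici_1993}. By Kaluza's theorem such a moment sequence is a {\it renewal sequence}: $u_t=\p(t\in\RR)$ for a renewal set $\RR\subset\{0,1,2,\dots\}$ containing $0$, see \cite[Chapter 1]{Kingman}.

\subsection{Parking rules}\label{section_rules}

A {\it load} is a finite measure $m$ on $\r$ with bounded support that is the sum of a purely atomic measure and a measure $\rho(x)\d x$, where $\rho\ge1$ on some open set and $\rho=0$ elsewhere. A parking rule specifies the set that this mass occupies once it has been spread to density one.

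\begin{definition}\label{def_rule}
A {\it parking rule} assigns to each load $m$ a set $O(m)\subset\r$, with $\one_{O(m)}(x)$ jointly measurable in $(m,x)$, so that the following conditions hold.
\begin{itemize}
\item[(i)] The map $O$ commutes with translations.
\item[(ii)] We have $|O(m)|=m(\r)$, and $O(m)$ contains every closed interval of positive length on which $m$ dominates Lebesgue measure.
\item[(iii)] Suppose that $m\{x\}=0$, and let $m_-$ and $m_+$ be the restrictions of $m$ to $(-\infty,x)$ and $(x,\infty)$. Then $x\notin O(m)$ if and only if $O(m_-)\subset(-\infty,x)$ and $O(m_+)\subset(x,\infty)$. In this case $O(m)=O(m_-)\cup O(m_+)$.
\end{itemize}
Points outside $O(m)$ are called {\it vacant}.
\end{definition}

Condition (iii) is locality: nothing passes through a vacant point. It implies that a load carried by $(s,t)$ satisfies $O(m)\subset(s,t)$ exactly when $s$ and $t$ are vacant.

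There are three basic rules. Given a load of mass $M$, put
$$
Q(u)=\inf\{x: m(-\infty,x]>u\}, \qquad g(u)=Q(u)-u, \;\;\; 0<u<M.
$$
The measure $m$ has density at most one when $g$ is nondecreasing. We therefore replace $g$ by a nondecreasing function $\bar g$, namely by one of
$$
g^{\to}(u)=\sup_{v\le u}g(v), \qquad g^{\leftarrow}(u)=\inf_{v\ge u}g(v), \qquad g^{\leftrightarrow}(u)=\bar G'(u+).
$$
Here $\bar G$ is the greatest convex minorant of $G(u)=\int_0^ug(v)\d v$ on $[0,M]$. Each maximal open interval $(a,b)$ on which $\bar g$ has a constant value $\gamma$ gives a {\it block} $[\gamma+a,\gamma+b]$. The union of the blocks is denoted by $O^\to(m)$, $O^\leftarrow(m)$ or $O^\leftrightarrow(m)$, respectively. The first rule pushes mass to the right, the second pushes it to the left, and the third preserves the centre of mass of each block.

\begin{proposition}\label{prop_rules}
The maps $O^\to$, $O^\leftarrow$ and $O^\leftrightarrow$ are parking rules. Moreover, $x\notin O^\to(m)$ if and only if $m[s,x]<x-s$ for all $s<x$ and $m[x,x+\epsilon]<\epsilon$ for some arbitrarily small $\epsilon>0$.
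\end{proposition}

\begin{proof}
Condition (i) is clear. Each atom of $m$, and each component of $\{\rho\ge1\}$, corresponds to an open interval of values of $u$ on which $g$ is nonincreasing. On such an interval $\bar g$ is constant. These intervals cover almost all of $(0,M)$ and the blocks are disjoint, so $|O(m)|=M$.

Fix $x\in\r$. There is a unique $u_0\in[0,M]$ such that, with $\gamma=x-u_0$, we have $\bar g\le\gamma$ on $(0,u_0)$ and $\bar g\ge\gamma$ on $(u_0,M)$. Equality holds somewhere in these two intervals exactly when $x$ lies in a block. Thus $x$ is vacant if and only if
\begin{equation}\label{eqn_split}
\bar g<\gamma \;\text{ on } (0,u_0) \qquad\text{and}\qquad \bar g>\gamma \;\text{ on } (u_0,M).
\end{equation}
Let $\bar g_-$ and $\bar g_+$ be constructed in the same way as $\bar g$ from the restrictions of $g$ to $(0,u_0)$ and $(u_0,M)$. For any $u_0$ and $\gamma$, condition \eqref{eqn_split} is equivalent to $\bar g_-<\gamma<\bar g_+$, and it implies that $\bar g$ is the concatenation of $\bar g_-$ and $\bar g_+$. For $g^\to$ and $g^\leftarrow$ this is immediate. For $g^\leftrightarrow$ both conditions say that $u_0$ is the only minimum point of $G(u)-\gamma u$, and $\bar G=G$ at such a point.

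In all three cases it follows from \eqref{eqn_split} that $g(u)<\gamma$ for some $u<u_0$ arbitrarily close to $u_0$ (if $u_0>0$), and $g(u)>\gamma$ for some $u>u_0$ arbitrarily close to $u_0$ (if $u_0<M$). At these points $Q(u)<x-(u_0-u)$ and $Q(u)>x+(u-u_0)$, respectively. Hence $u_0=m(-\infty,x)$, and each of the inequalities $m[x-\epsilon,x]<\epsilon$ and $m[x,x+\epsilon]<\epsilon$ holds for some arbitrarily small $\epsilon$. This completes the proof of (ii). When $u_0=m(-\infty,x)$ and $m\{x\}=0$, the blocks of $\bar g_\pm$ are the blocks of $m_\pm$. So the previous paragraph, applied to $m$ and to $m_\pm$, gives (iii). Measurability follows by testing \eqref{eqn_split} at rational points.

Finally, $g$ is right-continuous and upper semicontinuous. For the rule $O^\to$ the condition $\bar g_-<\gamma$ therefore means that $Q(u)<x-(u_0-u)$ for all $u\in[0,u_0)$, that is, $m[s,x)<x-s$ for all $s<x$. The condition $\bar g_+>\gamma$ means that $m[x,x+\epsilon]<\epsilon$ for some arbitrarily small $\epsilon$.
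\end{proof}

\section{Results}\label{section_Results}

Fix $n\ge0$, functions $p_1,\dots,p_n\in\PP$, numbers $c_1,\dots,c_n\ge1$ and a function $f_0\in\BF$. Let $B_i$ be the gap set of $p_i$ and let $Y$ be a subordinator with Laplace exponent $f_0$, all independent. We consider the random measure
\begin{equation}\label{def_load}
m(\d x)=\d Y_x+\sum_{i=1}^nc_i\one_{B_i}(x)\d x
\end{equation}
on $(0,\infty)$, and we write $m_{s,t}$ for its restriction to $(s,t)$. Killing of $Y$ is represented by a Poisson process of atoms of infinite mass, and we put $O(m_{s,t})=\r$ when $m_{s,t}$ has such an atom. Otherwise $m_{s,t}$ is a load.

\begin{theorem}\label{theorem_main}
There is a unique $p\in\PP$ such that, for all large $z$,
\begin{equation}\label{eqn_additive}
f_p(z)=f(z):=f_0(z)+\sum_{i=1}^nf_{p_i}(c_iz).
\end{equation}
For every parking rule $O$ and all $0=t_0<t_1<\dots<t_k=t$ we have
\begin{equation}\label{eqn_main}
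\p\big(t_0,\dots,t_k\notin O(m_{0,t})\big)=\prod_{j=1}^kp(t_j-t_{j-1}).
\end{equation}
In particular, $\p(O(m_{0,t})\subset(0,t))=p(t)$. Moreover, \eqref{def_p} holds for the events
$$
E_t=\{m[s,t]<t-s \text{ for all } s\in[0,t)\}.
$$
\end{theorem}

In the language of queues, $E_t$ is the event that a server with unit speed and input $m$, initially empty, is idle at time $t$.

\begin{proof}
Let $\RR_*$ be the intersection of the regenerative sets $[0,\infty)\setminus B_i$. Fix a rule $O$ and define
$$
D_{s,t}=\{O(m_{s,t})\subset(s,t)\}, \qquad r(t)=\p(D_{0,t}).
$$
By Definition \ref{def_rule}(ii), the event $D_{s,t}$ implies that $s,t\in\RR_*$. Given $s\in\RR_*$, the measure $m$ seen from $s$ onwards is a copy of $m$ independent of the past. Almost surely $m$ has no atoms at $t_0,\dots,t_k$. By Definition \ref{def_rule}(iii) and induction, these points are then all vacant for $m_{0,t}$ exactly when all the events $D_{t_{j-1},t_j}$ occur. Hence \eqref{eqn_main} holds with $r$ in place of $p$. In particular,
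\begin{equation}\label{eqn_super}
r(s+t)\ge r(s)r(t).
\end{equation}

The main step is to find $\hat r$. Fix $z>0$ for which $f(z)$ is defined and $f(z)<z$. All large $z$ have this property. We compare the two functions
$$
Z(t)=\e\big[e^{z(t-m(0,t))};\,D_{0,t}\big], \qquad W(t)=\e\big[e^{z(t-m(0,t))};\,t\in\RR_*\big].
$$
The second one does not involve the rule. By independence and Lemma \ref{lemma_growth} it is asymptotic to a positive multiple of $e^{t(z-f(z))}$. It is also locally bounded, so
\begin{equation}\label{eqn_W}
\hat W(q)<\infty \quad\Longleftrightarrow\quad q>z-f(z).
\end{equation}
Let $V=(0,t)\setminus O(m_{0,t})$. Conservation of mass gives $|V|\ge t-m(0,t)$, with equality on $D_{0,t}$. From \eqref{eqn_Kac} and the product formula that we have just proved, $Z=\sum_{k\ge0}z^kr^{*(k+1)}$. Thus, for $q>0$,
\begin{equation}\label{eqn_Z}
\hat Z(q)<\infty \quad\Longleftrightarrow\quad z\hat r(q)<1.
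\end{equation}
We claim that
\begin{equation}\label{eqn_comparison}
Z(t)\le W(t)\le1+zt+z^2\int_0^t(t-s)Z(s)\d s.
\end{equation}
The first inequality holds because $D_{0,t}$ implies $t\in\RR_*$. For the second, we single out the first and the last variable in \eqref{eqn_Kac} and obtain
$$
e^{z(t-m(0,t))}\le e^{z|V|}=1+z|V|+z^2\iint_{s<s'}\one_V(s)\one_V(s')e^{z|V\cap(s,s')|}\,\d s\,\d s'.
$$
Suppose that $s<s'$ are in $V$ and are not atoms of $m$. Applying Definition \ref{def_rule}(iii) twice, we see that $D_{s,s'}$ occurs and that $O(m_{0,t})\cap(s,s')=O(m_{s,s'})$. Therefore $|V\cap(s,s')|=s'-s-m(s,s')$. By regeneration at $s$, the expectation of the integrand is at most $\p(s\in\RR_*)Z(s'-s)\le Z(s'-s)$. This proves \eqref{eqn_comparison}.

By \eqref{eqn_comparison}, the transforms $\hat Z(q)$ and $\hat W(q)$ are finite for the same values of $q>0$. Since $\hat r$ is continuous, \eqref{eqn_W} and \eqref{eqn_Z} give
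\begin{equation}\label{eqn_key}
\hat r(z-f(z))=1/z \qquad\text{whenever $f(z)$ is defined and } f(z)<z.
\end{equation}
The numbers $z-f(z)$ cover a half-line, so $\hat r$ is the same for all rules.

It remains to show that $r\in\PP$. Since $f(z)/z\to0$, formula \eqref{eqn_key} gives $q\hat r(q)\to1$ as $q\to\infty$. By \eqref{eqn_super} we may average the first inequality in \eqref{eqn_sandwich} over $s\in(0,t)$, and we obtain
$$
1-r(t)\le\frac2t\int_0^t(1-r(s))\d s\le2e\big(1-t^{-1}\hat r(1/t)\big).
$$
Hence $r(0+)=1$. Now take the rule $O^\to$. By Proposition \ref{prop_rules}, $D_{0,t}$ coincides almost surely with $E_t\cap\Gamma$, where $\Gamma$ is the event that $m[0,\epsilon]<\epsilon$ for some arbitrarily small $\epsilon$. We have $\p(\Gamma)\ge r(0+)=1$, so $\p(E_t)=r(t)$. The event $E_s$ implies $s\in\RR_*$. Given $E_s$, the event $E_t$ with $t>s$ occurs exactly when $m[s',t]<t-s'$ for all $s'\in[s,t)$. Thus the events $E_t$ satisfy \eqref{def_p}, and the function $r$ of the rule $O^\to$ is a standard $p$-function, which we call $p$. It satisfies \eqref{eqn_additive} by \eqref{eqn_key}. For any other rule we have $\hat r=\hat p$, and Lemma \ref{lemma_pointwise} together with \eqref{eqn_super} shows that $r=p$ everywhere.
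\end{proof}

Comparing \eqref{eqn_additive} with \eqref{eqn_f_phi}, we obtain the following result.

\begin{corollary}\label{corollary_free}
Let $\mu_1,\dots,\mu_n$ be probability measures on $[0,\infty)$ and let $\mu_0$ be free regular. Define $m$ by \eqref{def_load} with $p_i=p_{\mu_i}$ and $f_0(z)=\phi_{\mu_0}(-z)$. Then for every parking rule $O$ and all $t>0$
$$
\p\big(O(m_{0,t})\subset(0,t)\big)=\int_{[0,\infty)}e^{-tx}\big(\mu_0\boxplus\mu_1^{(c_1)}\boxplus\dots\boxplus\mu_n^{(c_n)}\big)(\d x).
$$
\end{corollary}

The case $\mu_0=\delta_0$, $n=2$, $c_1=c_2=1$ is formula \eqref{eqn_intro}. The case $n=0$, $O=O^\to$, combined with the ballot theorem, is Kuznetsov's identity \eqref{eqn_Kuznetsov}. The case $\mu_0=\delta_0$, $n=1$ shows that free compression amounts to multiplying the mass of every gap by $c_1$.

We now drop conservation of mass and ask in how many ways sets can be added at all. Let ${\mathcal S}$ be the family of finite unions of bounded intervals $[a,b)$. In the next definition and theorem all intervals are of this form.

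\begin{definition}\label{def_addition}
An {\it addition} is a commutative and associative operation $\odot$ on ${\mathcal S}$ such that
\begin{itemize}
\item[(i)] $A\odot B\supset A\cup B$, with equality when $A$ and $B$ are disjoint;
\item[(ii)] if $A$, $B$ and $A\cup B$ are intervals, then so is $A\odot B$;
\item[(iii)] $\odot$ commutes with the maps $x\mapsto ax+b$, where $a>0$.
\end{itemize}
\end{definition}

\begin{theorem}\label{theorem_four}
There are exactly four additions. One is the union. The other three are given, up to endpoints, by $A\odot B=O((\one_A+\one_B)\d x)$, where $O$ is $O^\to$, $O^\leftarrow$ or $O^\leftrightarrow$.
\end{theorem}

\begin{proof}
Let $\odot$ be an addition. Cutting $A_1,\dots,A_k$ along a common partition and using (i), we see that $A_1\odot\dots\odot A_k$ depends only on the function $\rho=\sum_j\one_{A_j}$. We denote it by $\Phi(\rho)$. By (i), $\rho\le\rho'$ implies $\Phi(\rho)\subset\Phi(\rho')$.

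For an interval $I$, the set $I^{\odot k}=\Phi(k\one_I)$ is an interval containing $I$. By (iii) its length is $\lambda_k|I|$, where $\lambda_k$ does not depend on $I$. The sequence $\lambda_k$ is nondecreasing and $\lambda_{jk}=\lambda_j\lambda_k$. Comparing powers of $k$ with powers of $2$ gives $\lambda_k=k^\sigma$ for some $\sigma\ge0$. If $\sigma=0$, then $I^{\odot k}=I$ and $\odot$ is the union. From now on we assume that $\sigma>0$.

We first show that $\sigma=1$. Fix $k$, put $I_j=[j,j+k)$, and consider
$$
\rho=2\sum_{j=1}^N\one_{I_j}, \qquad \rho'=\sum_{j=1}^N\one_{I_j\odot I_j}.
$$
Then $\Phi(\rho)=\Phi(\rho')$. As $N\to\infty$, both functions vanish outside an interval of length $N+O(1)$, and they are bounded by $2k$ and $\lceil\lambda_2k\rceil$, respectively. On an interval of length $N-O(1)$ we have $\rho=2k$ and $\rho'\ge\lfloor\lambda_2k\rfloor$. Dividing $|\Phi(\rho)|=|\Phi(\rho')|$ by $N$ and using monotonicity, we find that
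$$
\lfloor\lambda_2k\rfloor^\sigma\le(2k)^\sigma\le\lceil\lambda_2k\rceil^\sigma.
$$
This holds for all $k$, so $\lambda_2=2$ and $\sigma=1$.

Next we compute the sum of two intervals. For $I=[0,1)$ write $I\odot I=[-\beta,1+\alpha)$, where $\alpha,\beta\ge0$ and $\alpha+\beta=1$. If $-\beta_k$ is the left endpoint of $I^{\odot k}$, then the identity $(I^{\odot k})^{\odot2}=(I^{\odot2})^{\odot k}$ gives $\beta_k+k\beta=\beta+2\beta_k$. Thus $\beta_k=(k-1)\beta$. We describe an interval by its length and a marked point, writing $\langle S,x\rangle=[x-\beta S,x+\alpha S)$. In this notation
\begin{equation}\label{eqn_power}
\langle S,x\rangle^{\odot k}=\langle kS,x\rangle.
\end{equation}
Let $A=\langle S,x\rangle$ and $B=\langle T,y\rangle$ with $x\le y$. Their union is an interval exactly when $\theta:=(y-x)/(\alpha S+\beta T)\le1$. We claim that in this case
\begin{equation}\label{eqn_merge}
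A\odot B=\langle S+T,w\rangle, \qquad w=\frac{\alpha Sx+\beta Ty}{\alpha S+\beta T}.
\end{equation}
Suppose that $\theta=j/k$ is a positive rational number. The intervals $A'=\langle\theta S,x\rangle$ and $B'=\langle\theta T,y\rangle$ are adjacent, and their union is $\langle\theta(S+T),w\rangle$. By \eqref{eqn_power} and (i),
$$
(A\odot B)^{\odot j}=A^{\odot j}\odot B^{\odot j}=(A')^{\odot k}\odot(B')^{\odot k}=(A'\cup B')^{\odot k}=\langle j(S+T),w\rangle.
$$
Since $A\odot B$ is an interval, \eqref{eqn_merge} follows from \eqref{eqn_power}. For irrational $\theta$ we use monotonicity, replacing $S,T$ by $cS,cT$, where $\theta/c$ is rational and $c$ tends to $1$ from either side. For $\theta=0$ we approximate $B$ from inside and from outside by intervals whose marked point differs from $x$. This proves \eqref{eqn_merge}.

Now we add $\langle1,-\delta\rangle$, $\langle1,0\rangle$ and $\langle1,\delta\rangle$, where $\delta>0$ is small. Adding from left to right gives $\langle2,-\alpha\delta\rangle$ and then $\langle3,(\beta-\alpha)\delta\rangle$. Adding the two outer intervals first gives $\langle2,(\beta-\alpha)\delta\rangle$. If $\alpha\beta(\beta-\alpha)\ne0$, then adding $\langle1,0\rangle$ moves this marked point strictly towards $0$, a contradiction. Therefore $\beta\in\{0,1,1/2\}$. In these three cases $w$ is the minimum of $x$ and $y$, their maximum, or their mean with weights $S$ and $T$. Any finite sum of intervals can be computed by merging two that overlap or touch, until no such pair is left. So $\beta$ determines $\odot$, and there are at most four additions.

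To see that the three candidates exist, note that for these values of $\beta$ formula \eqref{eqn_merge} defines a commutative and associative operation on {\it all} intervals. When two intervals overlap or touch, the result contains both, and when they are adjacent it is their union. Mergers of disjoint pairs commute. Mergers of $(A,B)$ and of $(B,C)$ can each be followed by a second merger that gives the same interval. By Newman's diamond lemma, the outcome of the merging procedure does not depend on the order, and hence it defines an addition.

Finally, write $\one_A+\one_B=\sum_jk_j\one_{I_j}$ with disjoint intervals $I_j$ listed from left to right. We compute $A\odot B$ by forming the intervals $I_j^{\odot k_j}$ and then merging neighbours. The marked points stay in order throughout. In the notation of Section \ref{section_rules}, each of these steps takes an interval on which $g$ is nonincreasing and replaces $g$ there by its supremum, infimum or mean, according as $\beta$ is $0$, $1$ or $1/2$. Such a step does not change $g^\to$, $g^\leftarrow$ or $g^\leftrightarrow$, respectively. At the end we have a nondecreasing step function, which must therefore be $\bar g$. This identifies the three additions with the three rules.
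\end{proof}

\begin{corollary}\label{corollary_two}
Let $\odot$ be an addition, and let $\mu_1,\mu_2$ be probability measures on $[0,\infty)$ with finite means and independent gap sets $B_1,B_2$, whose components we take to be half-open. The probability that the closure of $(B_1\cap[0,t))\odot(B_2\cap[0,t))$ lies in $(0,t)$ equals $p_{\mu_1*\mu_2}(t)$ if $\odot$ is the union, and it equals $p_{\mu_1\boxplus\mu_2}(t)$ in all other cases.
\end{corollary}

\begin{remark}
Invariance under dilations is needed in Theorem \ref{theorem_four}. Conjugating the rule $O^\to$ by $x\mapsto e^x$ gives an operation that has all the other properties and conserves the measure $e^x\d x$.
\end{remark}

Theorem \ref{theorem_main} allows us to define $p_1\boxplus p_2\in\PP$ for all $p_1,p_2\in\PP$ by $f_{p_1\boxplus p_2}=f_{p_1}+f_{p_2}$. This operation is commutative and associative, and $p_{\mu_1}\boxplus p_{\mu_2}=p_{\mu_1\boxplus\mu_2}$. The classical convolution extends to $\PP$ as the pointwise product. We now compare the limit theorems for these two operations. For $f\in\BF$ with L\'evy measure $\Pi$ and subordinator $Y$, put
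\begin{equation}\label{def_two_p}
p_f^{\boxplus}(t)=\e\big[(1-Y_t/t)_+\big], \qquad p_f^*(t)=\exp\Big(-\int_0^t\Pi(s,\infty]\,\d s\Big).
\end{equation}
The first function is the element $p\in\PP$ with $f_p=f$, given by Theorem \ref{theorem_main} with $n=0$. This is the ballot theorem \cite{Takacs}. It also follows from the computation with Kendall's identity in the proof of \cite[Theorem 2]{Kuznetsov}, which does not use complete monotonicity. The second function is the $p$-function of the set not covered by the intervals $(s,s+\Delta Y_s)$. Kendall \cite{Kendall} showed that the functions $p_f^*$ are the infinitely divisible elements of $\PP$ for the pointwise product.

\begin{theorem}\label{theorem_BP}
Let $p_{nk}\in\PP$, $1\le k\le k_n$, correspond to $h_{nk}\in\BF$ as in Theorem \ref{theorem_Kingman}, and assume that $\epsilon_n:=\max_kh_{nk}(1)\to0$. Then the following are equivalent:
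\begin{itemize}
\item[(i)] $p_{n1}\cdots p_{nk_n}$ converges pointwise to an element of $\PP$;
\item[(ii)] $p_{n1}\boxplus\dots\boxplus p_{nk_n}$ converges pointwise to an element of $\PP$;
\item[(iii)] $h_n:=\sum_kh_{nk}$ converges pointwise to some $f\in\BF$.
\end{itemize}
In this case the limits in (i) and (ii) are $p_f^*$ and $p_f^\boxplus$.
\end{theorem}

\begin{proof}
We may assume that $\epsilon_n<1$, so that each $f_{p_{nk}}$ is defined on $[1,\infty)$. Bernstein functions are nonnegative, nondecreasing and concave. For $z\ge1$, formula \eqref{eqn_f_h} therefore gives $f_{p_{nk}}(z)\le h_{nk}(z)\le\epsilon_nz$, and then $f_{p_{nk}}(z)\ge h_{nk}((1-\epsilon_n)z)\ge(1-\epsilon_n)h_{nk}(z)$. With $f_n=\sum_kf_{p_{nk}}$ we obtain
\begin{equation}\label{eqn_fn_hn}
(1-\epsilon_n)h_n(z)\le f_n(z)\le h_n(z), \;\;\; z\ge1.
\end{equation}
Let $p_n$ be the function in (ii) and let $\psi_n=1/\hat p_n$.

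Assume (iii), and fix $z\ge1$ with $q:=z-f(z)>0$. By \eqref{eqn_fn_hn} we have $q_n:=z-f_n(z)\to q$, and by \eqref{eqn_key} we have $\hat p_n(q_n)=1/z$ for large $n$. The functions $\hat p_n$ are locally equicontinuous. Hence $\hat p_n(q)$ tends to $1/z$, which is the Laplace transform of $p_f^\boxplus$ at $q$. Lemma \ref{lemma_pointwise} gives $p_n\to p_f^\boxplus$.

Assume (ii), so that $\psi_n\to\psi$ with $\psi(q)/q\to1$ as $q\to\infty$. For $q\ge1$ the equation $z-f_n(z)=q$ has a solution $z\ge1$, and by \eqref{eqn_key} this solution is $\psi_n(q)$. Thus $f_n(\psi_n(q))=\psi_n(q)-q$. By \eqref{eqn_fn_hn} and concavity, $h_n(\psi(q))\to\psi(q)-q$. So $h_n$ converges on a half-line to a function that is $o(z)$ at infinity. By Helly's theorem every subsequence of $h_n$ has a further subsequence that converges on $(0,\infty)$ to a Bernstein function. These limits are analytic and agree on a half-line, and (iii) follows.

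It remains to treat (i). Let $\Pi_{nk}$ be the L\'evy measure of $h_{nk}$, and put $H_{nk}(t)=\int_0^t\Pi_{nk}(s,\infty]\d s$ and $H_n=\sum_kH_{nk}$. Then $H_n$ is nondecreasing and concave, $\hat H_n(q)=h_n(q)/q^2$, and $H_{nk}(t)\le C_t\epsilon_n$. Taking Laplace transforms, one checks that
$$
1-p_{nk}(t)=\int_0^tp_{nk}(t-s)\Pi_{nk}(s,\infty]\,\d s.
$$
This gives $H_{nk}(1-H_{nk})\le1-p_{nk}\le H_{nk}$, and so
$$
-\ln\prod_kp_{nk}(t)=(1+o(1))H_n(t).
$$
Under (iii), the continuity theorem gives $H_n\to-\ln p_f^*$, which proves (i). Under (i), $H_n$ converges to a finite function $H$ with $H(0+)=0$. Since $H_n(t)\le\max(1,t)H_n(1)$, we get $h_n(q)\to f(q):=q^2\hat H(q)$. Finally $f(q)/q\to H(0+)=0$ as $q\to\infty$, so $f\in\BF$.
\end{proof}

We say that $p\in\PP$ is {\it $\boxplus$-infinitely divisible} if for each $n$ we have $p=p_n^{\boxplus n}$ with some $p_n\in\PP$.

\begin{corollary}\label{corollary_ID}
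The map $f\mapsto p_f^\boxplus$ is a bijection from $\BF$ onto the $\boxplus$-infinitely divisible elements of $\PP$. The function $p_{sf}^\boxplus$ is completely monotone for all $s>0$ if and only if $f\in\CBF$.
\end{corollary}

\begin{proof}
The map is injective and $p_f^\boxplus=(p_{f/n}^\boxplus)^{\boxplus n}$. Conversely, let $p=p_n^{\boxplus n}$ with $n\ge2$, and write $\psi=1/\hat p$ and $\psi_n(q)=1/\hat p_n(q)=q+\tilde h_n(q)$. By analyticity, $f_{p_n}(z)=f_p(z)/n\le z/n$ for all $z$ exceeding both $\psi(0+)$ and $\psi_n(0+)$. Since $f_{p_n}(z)\to\psi_n(0+)$ as $z$ decreases to $\psi_n(0+)$, we must have $\psi_n(0+)\le\psi(0+)$. For a fixed $z>\max(2,\psi(0+))$, formula \eqref{eqn_f_h} now gives $\tilde h_n(1)\le f_{p_n}(z)\le z/n$. Theorem \ref{theorem_BP} applies, and it shows that $n\tilde h_n\to f\in\BF$ and $p=p_f^\boxplus$.

If all $p_n$ are completely monotone, then $n\tilde h_n\in\CBF$, and so $f\in\CBF$. If $f\in\CBF$, then $p_{sf}^\boxplus$ is the Laplace transform of a free regular measure.
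\end{proof}

\begin{remark}
For $f\in\CBF$ write $\Pi(s,\infty]=a+\int_{(0,\infty)}xe^{-sx}\Theta(\d x)$. Then
$$
f(z)=a+\int\frac{zx}{z+x}\Theta(\d x), \qquad p_f^*(t)=\exp\Big(-at-\int(1-e^{-tx})\Theta(\d x)\Big).
$$
Thus $p_f^\boxplus$ and $p_f^*$ are the Laplace transforms of the free and the classical infinitely divisible laws with drift $a$ and L\'evy measure $\Theta$. These laws correspond under the Bercovici--Pata bijection \cite{Pata}. So, for laws on $[0,\infty)$, the bijection is realized by one Poisson family of intervals, which overlap on the classical side and are parked on the free side.
\end{remark}

Our last theorem concerns the integers, where we allow random rules. A {\it lattice parking rule} assigns to each finitely supported function $m:{\mathbb Z}\to\{0,1,2,\dots\}$ the law of a random set $O(m)\subset{\mathbb Z}$, in a way that commutes with translations. We require that $O(m)$ contains the support of $m$ and has $\sum_xm(x)$ elements. We also require that, whenever $m(x)=0$ and $A$ is a finite set with $x\notin A$,
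$$
\p(O(m)=A)=\p(O(m_-)=A_-)\,\p(O(m_+)=A_+).
$$
Here the signs denote the parts to the left and to the right of $x$. An example is the rule of Diaconis and Fulton \cite{Diaconis}. In it the surplus particles perform, one after another, nearest neighbour random walks with a fixed bias, and each stops at the first empty site.

\begin{theorem}\label{theorem_lattice}
Let $\RR_1,\dots,\RR_n$ be independent renewal sets with renewal sequences $u^{(i)}$, where $u_1^{(i)}>0$. Let $m_t(x)=\#\{i:x\notin\RR_i\}$ for $1\le x\le t$, and $m_t(x)=0$ otherwise. There is a unique renewal sequence $u$ with $S_u=\prod_iS_{u^{(i)}}$. For every lattice parking rule and all integers $0=t_0<\dots<t_k=t$,
$$
\p\big(t_0,\dots,t_k\notin O(m_t)\big)=\prod_{j=1}^ku_{t_j-t_{j-1}}.
$$
In particular, if $u^{(i)}$ is the moment sequence of a probability measure $\mu_i\ne\delta_0$ on $[0,1]$, then
$$
\p\big(O(m_t)\subset\{1,\dots,t-1\}\big)=\int_{[0,1]}x^t\,(\mu_1\boxtimes\dots\boxtimes\mu_n)(\d x).
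$$
\end{theorem}

\begin{proof}
We follow the proof of Theorem \ref{theorem_main}. Put $u_t=\p(0,t\notin O(m_t))$ and $\RR_*=\bigcap_i\RR_i$. A vacant site in $\{0,\dots,t\}$ belongs to $\RR_*$, so locality and regeneration give the product formula. Note that $u_1=\prod_iu_1^{(i)}>0$. Let $M_t$ be the total mass of $m_t$, fix a large $y$, and define
$$
Z_t=\e\big[(1+y)^{t-1-M_t};\,0,t\notin O(m_t)\big], \qquad W_t=\e\big[(1+y)^{t-1-M_t};\,t\in\RR_*\big].
$$
The role of \eqref{eqn_Kac} is played by the identity $(1+y)^{\#V}=\sum_{A\subset V}y^{\#A}$.

Apply it first to $V=\RR_i\cap\{1,\dots,t-1\}$. The generating function of $\e[(1+y)^{\#V};\,t\in\RR_i]$ is $\Psi_{u^{(i)}}/(1-y\Psi_{u^{(i)}})$. By the discrete renewal theorem, this sequence is asymptotic to a positive multiple of $s_i^{-t}$, where $s_i=\Psi_{u^{(i)}}^{-1}(1/y)=S_{u^{(i)}}(1/y)/(1+y)$. By independence, $W_t$ is asymptotic to a positive multiple of $s_*^{-t}$, where
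$$
s_*=\frac1{1+y}\prod_{i=1}^nS_{u^{(i)}}(1/y).
$$
Since $S_{u^{(i)}}(0+)=1/u_1^{(i)}$, we have $s_*<1$ for large $y$.

Now take $V=\{1,\dots,t-1\}\setminus O(m_t)$. Then $\#V\ge t-1-M_t$, with equality when $0$ and $t$ are vacant. It follows that $\sum_tZ_ts^t=\sum_{k\ge0}y^k\Psi_u(s)^{k+1}$. Singling out the first and the last element of $A$ we obtain, as in \eqref{eqn_comparison},
$$
Z_t\le W_t\le1+yt+y^2\sum_{j=1}^{t}(t-j)Z_j.
$$
Thus, for $s\in(0,1)$, we have $y\Psi_u(s)<1$ exactly when $s<s_*$. Therefore $\Psi_u(s_*)=1/y$, which is the identity $S_u(1/y)=\prod_iS_{u^{(i)}}(1/y)$. This identity determines $u$, so $u$ does not depend on the rule. If particles move only to the right, then $0$ is always vacant and the vacancy of a site does not depend on the load beyond it. The product formula for this rule shows that $u$ is a renewal sequence.
\end{proof}

\section{Examples}\label{section_Examples}

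We close with four cases in which the vacancy probabilities can be written down.

\subsection*{Example 1}

Let $\RR$ be the zero set of a Markov chain on $\{0,1\}$ that starts at $0$, leaves $0$ at rate $a$ and leaves $1$ at rate $b$. Then $h(q)=aq/(q+b)$, and $p=p_\mu$ with $\mu=(b\delta_0+a\delta_{a+b})/(a+b)$. Solving \eqref{eqn_f_h} gives
\begin{equation}\label{eqn_telegraph}
f_p(z)=\frac12\Big(z+a+b-\sqrt{(z+b-a)^2+4ab}\Big).
\end{equation}
Take two independent copies with $a=b=1$, and let $m=(\one_{B_1}+\one_{B_2})\d x$. Then $z-2f_p(z)=\sqrt{z^2+4}-2$, and the inverse of this function is $\sqrt{q(q+4)}$. For every parking rule we obtain
$$
\p\big(O(m_{0,t})\subset(0,t)\big)=e^{-2t}I_0(2t)=\int_0^4\frac{e^{-tx}\,\d x}{\pi\sqrt{x(4-x)}},
$$
where $I_0$ is the modified Bessel function. The union gives $(1+e^{-2t})^2/4$. These are the Laplace transforms of the arcsine law $\mu\boxplus\mu$ and of the binomial law $\mu*\mu$.

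\subsection*{Example 2}

Let $f(z)=a(1-e^{-z})$, so that $Y$ is a Poisson process. The two functions in \eqref{def_two_p} are
$$
p_f^\boxplus(t)=e^{-at}\sum_{0\le k<t}\Big(1-\frac kt\Big)\frac{(at)^k}{k!}, \qquad p_f^*(t)=e^{-a\min(t,1)}.
$$
Each of them equals $e^{-at}$ for $t\le1$ and exceeds $e^{-at}$ for $t>1$. Hence neither is the Laplace transform of a measure. By Theorem \ref{theorem_BP} they nevertheless arise as limits for exactly the same arrays with $\epsilon_n\to0$.

\subsection*{Example 3}

Here we show that \eqref{eqn_Kuznetsov} can hold when $Y$ is not of Bondesson class and $\mu$ is not free regular. In Example 1 take $ab=1$ and $\kappa=b-a>0$. The Bessel function $J_1$ satisfies $\int_0^\infty e^{-sx}x^{-1}J_1(2x)\d x=(\sqrt{s^2+4}-s)/2$, so \eqref{eqn_telegraph} becomes
$$
f_p(z)=\int_0^\infty(1-e^{-zx})e^{-\kappa x}\frac{J_1(2x)}{x}\,\d x.
$$
Let $f_0\in\CBF$ have L\'evy density $e^{-\kappa x}$ and no killing. The corresponding free regular measure $\mu_0$ is a Marchenko--Pastur law. Since $|J_1(2x)|\le x$, the function $f=f_0+f_p$ is the Laplace exponent of a compound Poisson subordinator $Y$ with L\'evy density
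$$
e^{-\kappa x}\Big(1+\frac{J_1(2x)}{x}\Big), \;\;\; x>0.
$$
It is not a complete Bernstein function, because it has branch points at $-\kappa\pm2{\textnormal i}$. On the other hand, by \eqref{eqn_f_phi},
$$
\e\big[(1-Y_{st}/t)_+\big]=\int_{[0,\infty)}e^{-tx}\,(\mu_0\boxplus\mu)^{\boxplus s}(\d x), \;\;\; t>0,\; s\ge1.
$$
Thus small values of $s$ are needed in Corollary \ref{corollary_ID}. The measure $\mu_0\boxplus\mu$ is not free regular, although its Laplace transform is $\boxplus$-infinitely divisible in $\PP$.

\subsection*{Example 4}

In Theorem \ref{theorem_lattice} take $\mu_i=(1-a_i)\delta_0+a_i\delta_1$ with $0<a_i\le1$. Then the $i$-th set puts a particle at each site with probability $1-a_i$, independently over sites and over $i$. Place particles in this way on $\{1,\dots,t\}$ and let the surplus particles walk until they find empty sites. Whatever the bias of the walks, the probability that $0$ and $t$ remain empty is $\tau((P_1\cdots P_n)^t)$, where $P_i$ are free projections with $\tau(P_i)=a_i$. For $n=t=2$ this is the familiar formula $\tau(P_1P_2P_1P_2)=a_1a_2(a_1+a_2-a_1a_2)$. It is the probability that site $2$ receives no particle and site $1$ receives at most one.

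\end{document}
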